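\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dt}{\,\mathrm{d}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BvM}{\mathrm{BvM}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Bayesian synthetic likelihood with polynomial tails:
sharp thresholds and a shrinkage adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian synthetic likelihood replaces an intractable likelihood by a normal
density for a summary statistic, with mean and covariance estimated from $m$
simulations. Frazier, Nott, Drovandi and Kohn obtained asymptotic normality of
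the posterior for sub-Gaussian summaries, however slowly $m$ diverges, and
suggested that this tail condition is needed unless $m$ is restricted. We
determine how far it can be weakened when the sample covariance is used. We
assume a compact $p$-dimensional parameter space, regular mean and covariance
functions, a central limit theorem in total variation for the observed summary,
and simulated summaries with polynomial tails of index $q>2$. Our first result is
that every diverging $m$ suffices in all such models if and only if $q>p-1$.
Otherwise we find the exact worst-case rate at which $m$ must grow. For means of
$n$ independent observations the threshold is $q\ge(p+1)/2$, and below it the
rate is $m\gg n^{(p+1-2q)/(q-2)}$. When $m$ is of smaller order, the posterior is
inconsistent at a parameter value of a correctly specified one-factor model. The
second result, for $q<p-1$ and under a uniform central limit theorem, bounds the
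number of distinguishable parameter values at which inconsistency can occur. The
exponents for which this bound holds are exactly those for which the Kakeya
maximal inequality holds in $\R^p$. The third result is that shrinking the sample
correlations by the fraction $1/\log m$ removes the threshold for every $q>2$,
with no loss of asymptotic efficiency.
\end{abstract}

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, inference
is often based on a vector of summary statistics. Bayesian synthetic likelihood
(BSL) treats this vector as normal, and estimates its mean and covariance from
$m$ simulated data sets at each parameter value. The choice of $m$ determines the
cost of a likelihood estimate. It also affects the posterior being targeted,
because the estimated normal density is biased.

\citet{fndk} give conditions under which the second effect disappears: the BSL
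posterior satisfies a Bernstein--von Mises theorem whenever $m\to\infty$, at any
rate. They assume that the simulated summaries are sub-Gaussian. They remark that
this appears to be necessary in the absence of further conditions on $m$, and
they view it as the price of the computational advantage of BSL over approximate
Bayesian computation (ABC), which requires only polynomial tails.

We find the exact relationship between the tails and $m$. Throughout, the
parameter space is a compact subset of $\R^p$, the mean of the summaries is a
smooth embedding, their rescaled covariance has a continuous nonsingular limit,
and the observed summary is asymptotically normal in total variation. The
standardized simulated summaries have tails of order at most $x^{-q}$, with
$q>2$. There are three results.

The first is a sufficient condition for asymptotic normality, with a matching
lower bound. With the sample covariance, any diverging $m$ is enough if $q>p-1$.
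This is one moment fewer than rejection ABC needs. If $q<p-1$, there are models
in which $m$ must grow polynomially, and we obtain the exact rate. The lower
bound holds for a correctly specified one-factor model, including the case where
the summary is the mean of independent observations. In that case both the exact
posterior given the summary and the BSL posterior with known moments are
asymptotically normal, so the failure is caused entirely by estimating the
moments. In particular, no fixed number of moments makes the rate of $m$
irrelevant in all dimensions.

The second result concerns the extent of the failure. For $q<p-1$, and under a
central limit theorem that is uniform in the parameter, we count the
distinguishable true parameter values at which BSL does not concentrate. One
outlying simulation stretches the fitted normal density along a thin tube, and
failure occurs where many such tubes overlap. We prove that a bound on this count
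holds with a given exponent, for all models, if and only if the Kakeya maximal
inequality holds in $\R^p$ with the same exponent. Known Kakeya estimates then
place the best exponent between $1+1/(p-1)$ and $1+2/p$.

The third result is a remedy. Under a fixed or slowly vanishing amount of
shrinkage of the sample correlations, the posterior and its first two moments
have their usual limits for every $q>2$, every $p$ and every diverging $m$.

Synthetic likelihood is due to \citet{wood}. \citet{price} developed its Bayesian
version and observed little sensitivity to $m$ in examples. The weakest tail
condition in the subsequent theory known to us is that of \citet{fnd}, who assume
four moments and allow the model to be misspecified. Their Theorem~1 describes
the posterior on shrinking neighbourhoods of its limit points, whereas the mass
found here lies outside those neighbourhoods. Both that article and \citet{fndk}
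impose deterministic nondegeneracy bounds on the covariance estimate. The sample
covariance generally satisfies such bounds only with high probability, and we
account for its whole distribution. For Gibbs measures with estimated losses,
\citet{fkjd} obtain concentration rates that depend on the number of simulations,
under exponential moment conditions. For ABC, \citet[Theorem~2]{fmrr} obtain the
limiting posterior under the tail condition $q>p$; see also \citet{lf}. The
shrinkage estimator is that of \citet{warton}. It was used in synthetic
likelihood by \citet{ong}, \citet{priddle} and \citet{fndk} to reduce Monte Carlo
variance.

Several classical ideas enter the proofs. We integrate the posterior numerator
over the data, as in \citet{schwartz}. The lower bound uses the principle that a
large deviation of a heavy-tailed sum is caused by one summand \citep{nagaev}.
Lemma~\ref{lem:nik} is a version of the passage from Kakeya to Nikodym estimates
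in \citet{tao}.

\section{Bayesian synthetic likelihood}\label{sec:bsl}

Let $S_n\in\R^d$ be the observed summary, and let $\pi$ be a prior density on
$\Theta\subset\R^p$, where $d\ge p$ are fixed. A summary simulated at $\theta$ is
denoted by $S_n^\theta$. Its distribution is measurable in $\theta$, with mean
$b(\theta)$ and covariance $\Sigma_n(\theta)$. We write $N(\mu,\Sigma)$ for a
normal distribution and $N(x;\mu,\Sigma)$ for its density, which is set to zero
if $\Sigma$ is singular. The \emph{idealized} BSL posterior is proportional to
$\pi(\theta)N\{S_n;b(\theta),\Sigma_n(\theta)\}$.

Let $\widehat b_n(\theta)$ and $\widehat\Sigma_n(\theta)$ be the sample mean and
sample covariance, with divisor $m-1$, of $m$ independent copies of $S_n^\theta$.
For $\lambda_n\in[0,1]$, put
\begin{equation}\label{eq:shrink}
\Delta_n(\theta)=(1-\lambda_n)\widehat\Sigma_n(\theta)
+\lambda_n\diag\widehat\Sigma_n(\theta).
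\end{equation}
Standard BSL has $\lambda_n=0$, diagonal BSL has $\lambda_n=1$, and intermediate
values give the estimator of \citet{warton}. A pseudo-marginal algorithm
\citep{ar} based on these estimates targets
\begin{equation}\label{eq:target}
\widehat\pi(\theta|S_n)\propto\pi(\theta)\widehat g_n(S_n|\theta),\qquad
\widehat g_n(s|\theta)=\E\big[N\{s;\widehat b_n(\theta),\Delta_n(\theta)\}\big],
\end{equation}
where the expectation is over both estimates. We call \eqref{eq:target} the BSL
posterior, and write $\widehat\Pi(\cdot|S_n)$ for the corresponding distribution.
If the normalizing constant is zero or infinite, we set it equal to the prior.

\section{Asymptotic behavior of BSL under polynomial tails}

Limits are taken as $n\to\infty$. We always assume that $m=m_n\to\infty$ and
$\lambda_n\to\lambda\in[0,1]$, and $v_n\to\infty$ denotes the rate of convergence
of the summaries. The positive constants $c$ and $C$ may change between
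occurrences, but do not depend on $n$ or $\theta$. We write $x_n\gg y_n$ if
$x_n/y_n\to\infty$, and $x_n\asymp y_n$ if the ratio is bounded away from zero
and infinity. The Lebesgue measure of a set $A$ is $|A|$. Proofs of the theorems
are given in the Appendix.

\subsection{Asymptotic normality of the BSL posterior}

Write $X=v_n\{S_n^\theta-b(\theta)\}$ for a standardized simulated summary.

\begin{assumption}\label{a:b}
The set $\Theta$ is compact, and $\pi$ is continuous and positive on $\Theta$.
The map $b$ is injective on $\Theta$ and continuously differentiable on a
neighbourhood of $\Theta$, and $\nabla b(\theta)$ has rank $p$ for all
$\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{a:V}
Uniformly on $\Theta$, $v_n^2\Sigma_n(\theta)\to V(\theta)$, where $V$ is
continuous and positive-definite.
\end{assumption}

\begin{assumption}\label{a:tail}
There are $q>2$ and a sequence $\rho_n\in[0,1]$ such that, for each $L>0$ and
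some $C_L<\infty$,
\[
\sup_{\theta\in\Theta}\pr(\|X\|>x)\le C_L(x^{-L}+\rho_nx^{-q})
\qquad\text{for all $x\ge1$ and all $n$.}
\]
\end{assumption}

\begin{assumption}\label{a:clt}
For some $\theta_0$ in the interior of $\Theta$ and some positive-definite $V_0$,
the law of $Z_n=v_n\{S_n-b(\theta_0)\}$ converges to $N(0,V_0)$ in total
variation.
\end{assumption}

Assumption~\ref{a:tail} holds with $\rho_n=0$ for uniformly sub-Gaussian
summaries, and with $\rho_n=1$ if $\E\|X\|^q$ is uniformly bounded. Intermediate
values describe averages. If $Y_1,\dots,Y_k$ are independent and identically
distributed (i.i.d.), with mean zero and variance at most $\sigma^2$, then for
all $x,L>0$,
\begin{equation}\label{eq:fn}
\pr\Big(\Big|k^{-1/2}\sum_{j=1}^kY_j\Big|\ge x\Big)
\le k\,\pr\big(|Y_1|\ge xk^{1/2}/L\big)
+2e^L\{1+x^2/(L\sigma^2)\}^{-L};
\end{equation}
see \citet{fn} or \citet[Lemma~2.3]{petrov}. Suppose that the summary is a mean
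of $n$ i.i.d.\ vectors whose tails are at most $Cx^{-q}$, uniformly in $\theta$.
Applying \eqref{eq:fn} to each coordinate gives Assumption~\ref{a:tail} with
$v_n=n^{1/2}$ and $\rho_n=n^{1-q/2}$. We call this the \emph{i.i.d.\ case}.

Assumptions~\ref{a:b} and \ref{a:V} are global versions of regularity conditions
in \citet{fndk}, who allow $\Theta$ to be unbounded. Assumption~\ref{a:clt}
strengthens their weak convergence to convergence in total variation, and in
return no bound on $\Delta_n(\theta)^{-1}$ is needed. By Prokhorov's theorem, this
convergence holds for means of i.i.d.\ vectors with finite variance and a nonzero
absolutely continuous component; see \citet{bc}. If only weak convergence holds,
as for lattice summaries, Assumption~\ref{a:clt} is satisfied after adding
independent $N(0,s_n^2v_n^{-2}I)$ noise to the observed summary, with $s_n\to0$
slowly enough. We do not require $V_0=V(\theta_0)$.

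To state the result, define
\begin{gather*}
B=\nabla b(\theta_0),\qquad
\Delta=(1-\lambda)V(\theta_0)+\lambda\diag V(\theta_0),\\
W_0=B^\intercal\Delta^{-1}B,\qquad t_n=W_0^{-1}B^\intercal\Delta^{-1}Z_n,
\end{gather*}
and let $\widehat\pi(t|S_n)$ be the BSL posterior density of
$t=v_n(\theta-\theta_0)$. For $\gamma\in[0,2]$, we say that $\BvM(\gamma)$ holds
if
\[
\int_{\R^p}(1+\|t\|^\gamma)\,
\big|\widehat\pi(t|S_n)-N(t;t_n,W_0^{-1})\big|\dt t=o_p(1).
\]
Thus $\BvM(0)$ is the Bernstein--von Mises theorem. Under $\BvM(1)$, the
posterior mean is $\theta_0+\{t_n+o_p(1)\}/v_n$. Under $\BvM(2)$, the posterior
covariance is $\{W_0^{-1}+o_p(1)\}/v_n^2$. The relevant quantity is
\begin{equation}\label{eq:Lambda}
\Lambda_n(\gamma)=a_n\int_1^{v_n}r^{p+\gamma-2-q}\dt r,
\qquad a_n=\rho_nm^{1-q/2}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:b}--\ref{a:clt} hold and let $\gamma\in[0,2]$. If
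$\Lambda_n(\gamma)\to0$, then $\BvM(\gamma)$ holds.
\end{theorem}

Evaluating \eqref{eq:Lambda} gives explicit conditions on $m$.

\begin{corollary}\label{cor:rates}
Under Assumptions~\ref{a:b}--\ref{a:clt}, $\BvM(\gamma)$ holds under the
following conditions, each of which is equivalent to $\Lambda_n(\gamma)\to0$ in
its range.
\[
\begin{array}{lll}
\hline
\text{Summaries}&\text{Tail index }(q>2)&\text{Condition on }m\\ \hline
\rho_n=1&q>p+\gamma-1&m\to\infty\\
&q=p+\gamma-1&m\gg(\log v_n)^{2/(q-2)}\\
&q<p+\gamma-1&m\gg v_n^{2(p+\gamma-1-q)/(q-2)}\\ \hline
\text{i.i.d.\ case}&q\ge(p+\gamma+1)/2&m\to\infty\\
&q<(p+\gamma+1)/2&m\gg n^{(p+\gamma+1-2q)/(q-2)}\\ \hline
\end{array}
\]
\end{corollary}

\begin{remark}\label{rem:why}
The form of \eqref{eq:Lambda} can be explained informally. Take $\theta$ at
distance $r/v_n$ from $\theta_0$. With probability of order $a_nr^{-q}$, one of
the $m$ standardized simulations has size $rm^{1/2}$. The fitted normal density
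is then stretched to length $r$ in one direction, which may be the direction of
the observed summary, and its height falls by a factor of only $r$. Integrating
$a_nr^{-q-1}$ against $r^{p+\gamma-1}\dt r$ gives $\Lambda_n(\gamma)$. The
dimension $d$ of the summary plays no part.
\end{remark}

\subsection{A matching lower bound}\label{sec:lower}

Fix $q>2$. Let $F_1,F_2,\dots$ be i.i.d.\ Pareto variables with
$\pr(F_j>x)=(x_0/x)^q$ for $x\ge x_0=(q-1)/q$. They have mean one and a finite
variance $\sigma^2$, and they exceed $1/2$. Let $d=p$, let $\Theta$ be the closed
unit ball with the uniform prior, and let $k=k_n$ be any sequence of positive
integers. The \emph{factor model} is
\begin{equation}\label{eq:factor}
S_n^\theta=\theta+v_n^{-1}(\xi\theta+G),\qquad
\xi=k^{-1/2}\sum_{j=1}^k(F_j-1),
\end{equation}
where $G\sim N(0,I)$ is independent of $\xi$. The observed summary is generated
from this model at $\theta_0=0$, so it is exactly normal.
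Assumptions~\ref{a:b}--\ref{a:clt} hold with $b(\theta)=\theta$,
$V(\theta)=I+\sigma^2\theta\theta^\intercal$ and, by \eqref{eq:fn},
$\rho_n=k^{1-q/2}$. The choice $k=1$ gives $\rho_n=1$. The choice $k=n$ and
$v_n=n^{1/2}$ gives the i.i.d.\ case, in which the summary is the mean of
\begin{equation}\label{eq:iid}
y_j=F_j\theta+e_j,\qquad e_j\sim N(0,I),\qquad j=1,\dots,n.
\end{equation}

For the boundary case we use a \emph{normalized} factor model. In
\eqref{eq:factor}, replace $\xi\theta$ by $\xi u$, where $u=\theta/\|\theta\|$
and $u=0$ at $\theta=0$, and give $G$ the covariance
$(1+\sigma^2)I-\sigma^2uu^\intercal$. The assumptions then hold with the same
$\rho_n$ and with $V(\theta)=(1+\sigma^2)I$.

\begin{theorem}\label{thm:lower}
Let $\lambda_n=0$, $\theta_0=0$ and $\gamma\in[0,2]$.
\begin{enumerate}
\item[(i)] In the factor model with $q<p+\gamma-1$, and in the normalized factor
model with $q=p+\gamma-1$, $\BvM(\gamma)$ holds if and only if
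$\Lambda_n(\gamma)\to0$.
\item[(ii)] In the factor model with $q<p-1$, if $\Lambda_n(0)\to\infty$, then
$\widehat\Pi(\|\theta-\theta_0\|\le\eta_n\,|\,S_n)=o_p(1)$ for every sequence
$\eta_n\to0$.
\item[(iii)] In the factor model with $q<p+1$, if $\Lambda_n(0)\to0$ and
$\Lambda_n(2)\to\infty$, then $\BvM(0)$ holds, but $v_n^2$ times the trace of the
posterior covariance tends to infinity in probability.
\item[(iv)] In model \eqref{eq:iid}, for every $p$ and every $q>2$, the idealized
BSL posterior and the exact posterior given $S_n$ both satisfy $\BvM(2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (i), no entry of Corollary~\ref{cor:rates} can be improved for standard
BSL, even by a slowly varying factor. Part (ii) shows that too few simulations
destroy consistency as well as normality. Part (iii) is relevant to procedures
that take the BSL posterior covariance as an input, such as the sandwich
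adjustment of \citet{fndk}.
\end{remark}

\subsection{Size of the exceptional set}

Theorem~\ref{thm:lower} concerns a single true parameter value. To ask how many
such values there can be, we replace Assumption~\ref{a:clt} by a uniform version
for correctly specified models.

\begin{assumption}\label{a:unif}
The total variation distance between the law of $X$ and $N\{0,V(\theta)\}$ tends
to zero uniformly in $\theta\in\Theta$.
\end{assumption}

Let $\E_{\theta_0}$ denote expectation when $S_n$ is generated from the model at
$\theta_0$. For $\eta>0$, define
\[
E_n(\eta)=\Big\{\theta_0:\ \operatorname{dist}(\theta_0,\R^p\setminus\Theta)
\ge\eta,\quad
\E_{\theta_0}\widehat\Pi(\|\theta-\theta_0\|>\eta\,|\,S_n)\ge\eta\Big\}.
\]
Let $\mathcal N_n(\eta)$ be the largest cardinality of a $v_n^{-1}$-separated
subset of $E_n(\eta)$. It counts the values at which BSL fails, at the resolution
of the data.

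The answer involves a problem from harmonic analysis. A $\delta$-tube is a
cylinder in $\R^p$ of length one and radius $\delta$. A family $\mathbb T$ of
$\delta$-tubes is direction-separated if the directions of their axes are
$\delta$-separated, in which case $\#\mathbb T\le C\delta^{1-p}$. For $\beta>1$,
the Kakeya maximal inequality $\mathsf K(\beta)$ states that, for every
$\varepsilon>0$, there is a $C_\varepsilon$ such that
\begin{equation}\label{eq:K}
\Big\|\sum_{T\in\mathbb T}1_T\Big\|_{L^\beta(\R^p)}
\le C_\varepsilon\,\delta^{-(p-1-p/\beta)-\varepsilon}
\end{equation}
for all $\delta\in(0,1)$ and all direction-separated $\mathbb T$. The Kakeya
maximal conjecture is the statement $\mathsf K\{p/(p-1)\}$; see
\citet[Chapter~22]{mattila}.

\begin{theorem}\label{thm:kakeya}
Let $\lambda_n=0$, and fix $p\ge4$, $q\in(2,p-1)$ and $\beta>1$. The following
are equivalent.
\begin{enumerate}
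\item[(a)] The inequality $\mathsf K(\beta)$ holds in $\R^p$.
\item[(b)] For every sequence of models satisfying
Assumptions~\ref{a:b}--\ref{a:tail} and \ref{a:unif} with these $p$ and $q$,
every $m\to\infty$, and all $\eta,\varepsilon>0$,
\begin{equation}\label{eq:count}
\mathcal N_n(\eta)\le v_n^{\varepsilon}\{1+\Lambda_n(0)\}^\beta
\qquad\text{for all large $n$.}
\end{equation}
\end{enumerate}
\end{theorem}

\citet{wolff} proved $\mathsf K(\beta)$ for $\beta\ge1+2/p$.
\citet[Theorem~1.2 and equation~(2)]{hrz}, and independently \citet{zahl}, proved
it for $\beta\ge1+\{(2-\sqrt2)(p-1)\}^{-1}$. It is false for $\beta<p/(p-1)$. For
a maximal family the left side of \eqref{eq:K} is at least
$(\sum_T|T|)^{1/\beta}\ge c$, while the right side then tends to zero if
$\varepsilon$ is small. These facts give an unconditional statement.

\begin{corollary}\label{cor:kakeya}
For $p\ge4$ and $q\in(2,p-1)$, statement (b) of Theorem~\ref{thm:kakeya} is true
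for
\[
\beta=1+\min\Big\{\frac2p,\ \frac1{(2-\sqrt2)(p-1)}\Big\}
\]
and false for $1<\beta<1+1/(p-1)$. For $\beta=1+1/(p-1)$ it is equivalent to the
Kakeya maximal conjecture in $\R^p$.
\end{corollary}

\begin{remark}\label{rem:small}
The set $E_n(\eta)$ is covered by $\mathcal N_n(\eta)$ balls of radius
$v_n^{-1}$, and $\Lambda_n(0)\le Cv_n^{p-3}$. Taking $\beta=1+2/p$ therefore shows
that its prior probability tends to zero. The failure of standard BSL is confined
to a small set, although that set can contain polynomially many distinguishable
parameter values.
\end{remark}

\section{Adjustment by shrinkage}

The mechanism in Remark~\ref{rem:why} requires a fitted normal density that is
long and thin in an arbitrary direction. Shrinkage prevents this. An outlier that
inflates the variances of several coordinates then spreads the density over all
of them.

\begin{theorem}\label{thm:shrink}
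Let Assumptions~\ref{a:b}--\ref{a:clt} hold, with any $q>2$ and any $\rho_n$. If
$m^a\lambda_n\to\infty$ for every $a>0$, then $\BvM(2)$ holds, however slowly $m$
diverges.
\end{theorem}

Two choices are of interest. A constant $\lambda_n=\lambda\in(0,1]$ gives the
diagonal and shrinkage posteriors to which \citet{fndk} apply their sandwich
adjustment. The limits of the posterior mean and covariance that motivate the
adjustment therefore hold with any number of moments greater than two.

The choice $\lambda_n=1/\log m$ gives $\Delta=V(\theta_0)$. If also
$V_0=V(\theta_0)$, then $t_n$ converges in law to $N(0,W_0^{-1})$, with
$W_0=B^\intercal V_0^{-1}B$. Credible ellipsoids then have their nominal
asymptotic coverage, and the posterior mean has the efficient asymptotic
covariance. No extra simulation is required. Shrinkage does not correct a
misspecified variance, so a sandwich adjustment is still needed in general when
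$\Delta\ne V_0$.

\section{Examples}

\subsection{A one-factor model with four moments}

Take $p=10$ and $q=5$ in \eqref{eq:iid}, with $\theta_0=0$. The model is smooth
and correctly specified, and the observations have uniformly bounded fourth
moments. Here
\[
\Lambda_n(0)\asymp n^{1/2}m^{-3/2},\qquad\Lambda_n(2)\asymp n^{3/2}m^{-3/2}.
\]
By Theorem~\ref{thm:lower}, standard BSL is inconsistent if $m\ll n^{1/3}$. If
$n^{1/3}\ll m\ll n$, its posterior is asymptotically normal in total variation,
but its covariance is of larger order than $1/n$. Finally, $\BvM(2)$ holds
exactly when $m\gg n$. For $p=20$ the two thresholds become $n^{11/3}$ and
$n^{13/3}$. With $\lambda_n=1/\log m$, any diverging $m$ suffices in either
dimension.

\subsection{Comparison with ABC}

Let $p\ge3$ and $p-1<q<p$. Take the uniform prior on the unit ball, $v_n\ge2$,
$\theta_0=0$ and
\[
S_n^\theta=D_n\theta+G/v_n,\qquad G\sim N(0,I),
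\]
where $D_n$ is independent of $G$, equals zero with probability $v_n^{-q}$, and
equals $(1-v_n^{-q})^{-1}$ otherwise. This simulator occasionally ignores its
parameter. We have $\E D_n=1$, $v_n^2\operatorname{var}(D_n)\to0$, and
$\pr(v_n|D_n-1|>x)\le x^{-q}$ for $x\ge1$. Assumptions~\ref{a:b}--\ref{a:clt} hold
with $\rho_n=1$, so standard BSL satisfies $\BvM(0)$ for every diverging $m$.

Rejection ABC accepts $\theta$ if $\|S_n^\theta-S_n\|\le\epsilon_n$. Put
$w_n=\min\{1,(v_n\epsilon_n)^p\}$. The acceptance probability at any $\theta$ is
at most $Cw_n$, because $G$ has a bounded density. When $\|Z_n\|\le K$, the event
$D_n=0$ shows that it is at least $c_Kv_n^{-q}w_n$. The ABC posterior density is
then bounded by $C_Kv_n^q$. For fixed $R$, the ABC posterior probability of
$\{\|\theta-\theta_0\|\le R/v_n\}$ is consequently $O_p(v_n^{p-q})^{-1}$ or
smaller; more precisely, it is at most $C_KR^pv_n^{q-p}\to0$ on that event. No
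choice of tolerance gives concentration at rate $v_n$. In this worst-case sense,
BSL needs a weaker tail condition than rejection ABC.

\section{Discussion}

Under Assumptions~\ref{a:b}--\ref{a:clt}, the rate of growth of $m$ is irrelevant
to standard BSL for tails far heavier than sub-Gaussian. The boundary depends on
the dimension of the parameter, and beyond it the worst-case simulation cost is
given exactly by Corollary~\ref{cor:rates}. A vanishing amount of shrinkage
removes this cost.

These results describe the target distribution \eqref{eq:target}. Its spurious
mass comes from rare batches of simulations, so a short pseudo-marginal run
started near $\theta_0$ may not reveal it. We have not studied the time needed to
reach that mass. The models used to prove that (b) implies (a) in
Theorem~\ref{thm:kakeya} vary with $n$ and, for finite $n$, are discontinuous in
$\theta$. Smaller exceptional sets may be possible for narrower classes of
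models. Unbounded parameter spaces, the case $q\le2$, and summaries of growing
dimension are not covered.

\appendix
\section{Proofs and Lemmas}

We write $v=v_n$ and take $n$ large throughout. For a given $\theta$, let
$X_1,\dots,X_m$ be the standardized simulations, with mean $\bar X$, and put
\[
\widehat V=v^2\Delta_n(\theta),\qquad U^2=\frac1m\sum_{i=1}^m\|X_i\|^2,\qquad
f_\theta(x)=\E\{N(x;\bar X,\widehat V)\}.
\]
Let $X^*$ have conditional law $N(\bar X,\widehat V)$ given the simulations. By
Tonelli's theorem, for every Borel set $A$,
\begin{equation}\label{eq:dens}
\int_Af_\theta(x)\dt x\le\pr(X^*\in A),
\end{equation}
with equality if $\widehat V$ is almost surely nonsingular. Fix $L=p+q$, and
define
\[
\psi_n(r)=r^{-L}+a_nr^{-q}.
\]
For $\theta=\theta_0+t/v\in\Theta$, let $\mu_n(t)=v\{b(\theta)-b(\theta_0)\}$.
Assumption~\ref{a:b} and compactness make $b$ bi-Lipschitz on $\Theta$, so
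$c\|t\|\le\|\mu_n(t)\|\le C\|t\|$. Define
\[
H_n(z,t)=\pi(\theta)f_\theta\{z-\mu_n(t)\},\qquad
H(z,t)=\pi(\theta_0)N(z;Bt,\Delta),
\]
with $H_n(z,t)=0$ if $\theta\notin\Theta$. As functions of $t$, we have
$\widehat\pi(t|S_n)\propto H_n(Z_n,t)$ and $N(t;t_n,W_0^{-1})\propto H(Z_n,t)$.
Constants may depend on a radius $K\ge1$ that bounds $\|z\|$.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It is enough to show that, for every $K$,
\begin{equation}\label{eq:goal}
\int_{\|z\|\le K}\int(1+\|t\|^\gamma)|H_n(z,t)-H(z,t)|\dt t\dt z\to0.
\end{equation}
Indeed, the inner integral then tends to zero in Lebesgue measure on every ball,
and hence in $N(0,V_0)$-probability. By Assumption~\ref{a:clt}, it is $o_p(1)$ at
$z=Z_n$. The integrals $\int H(z,t)\dt t$ and $\int\|t\|^\gamma H(z,t)\dt t$ are
positive, finite and continuous in $z$. Dividing by the normalizing constants
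therefore gives $\BvM(\gamma)$.

Fix $t$ and let $\theta=\theta_0+t/v$, which lies in $\Theta$ for large $n$. By
Assumption~\ref{a:tail}, the variables $\|X\|^2$ are uniformly integrable over
$n$ and $\theta$. The weak law of large numbers for triangular arrays and
Assumption~\ref{a:V} give $\bar X\to0$ and $\widehat V\to\Delta$ in probability.
Hence
\[
\|f_\theta-N(\cdot\,;0,\Delta)\|_{L^1}
\le\E\|N(\cdot\,;\bar X,\widehat V)-N(\cdot\,;0,\Delta)\|_{L^1}\to0.
\]
Also $\mu_n(t)\to Bt$ and $\pi(\theta)\to\pi(\theta_0)$. Thus
$\int|H_n-H|\dt z\to0$ for each $t$, and this integral is at most $2\sup\pi$. By
dominated convergence, for every fixed $r_1$,
\begin{equation}\label{eq:local}
\int_{\|t\|\le r_1}\int|H_n(z,t)-H(z,t)|\dt z\dt t\to0.
\end{equation}
This argument does not use the condition on $\Lambda_n(\gamma)$. It also applies
when $H_n$ is centred at points $\theta_{0,n}$ converging to an interior point
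$\theta_0$.

For $\|t\|$ above a fixed constant, \eqref{eq:dens} and Lemma~\ref{lem:ball}(a)
give
\begin{equation}\label{eq:tail}
\int_{\|z\|\le K}H_n(z,t)\dt z
\le C\,\pr\{\|X^*+\mu_n(t)\|\le K\}\le C\|t\|^{-1}\psi_n(\|t\|).
\end{equation}
Since $H_n$ vanishes for $\|t\|>Cv$, and $L>p+2$, it follows for large $r_1$ that
\[
\int_{\|t\|>r_1}(1+\|t\|^\gamma)\int_{\|z\|\le K}H_n\dt z\dt t
\le C\int_{r_1}^{Cv}r^{p+\gamma-2}\psi_n(r)\dt r
\le C\{r_1^{-1}+\Lambda_n(\gamma)\}.
\]
The corresponding integral of $H$ tends to zero as $r_1\to\infty$. Letting
$n\to\infty$ and then $r_1\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both models $\mu_n(t)=t=v\theta$, and $Z_n$ has a fixed normal law. Let
$\|z\|\le K$. In the factor model, Lemma~\ref{lem:jump} with $h=\theta$ and $y=-v$
gives
\[
H_n(z,t)\ge ca_nv^{-q-1}\qquad(\|t\|\le v).
\]
In the normalized model, the same lemma with $h=\theta/\|\theta\|$ and $y=-\|t\|$
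gives
\[
H_n(z,t)\ge ca_n\|t\|^{-q-1}\qquad(v^{1/2}\le\|t\|\le v).
\]
These bounds hold for almost every $(z,t)$. Integrating them shows that, in both
cases of part (i),
\begin{equation}\label{eq:far}
\int_{\|t\|>v^{1/2}}\|t\|^\gamma H_n(z,t)\dt t\ge c\Lambda_n(\gamma)
\qquad\text{for almost every }\|z\|\le K.
\end{equation}

(i) Sufficiency is Theorem~\ref{thm:upper}. Conversely, $\BvM(\gamma)$ and
$t_n=O_p(1)$ imply that
\[
\int_{\|t\|>v^{1/2}}\|t\|^\gamma H_n(Z_n,t)\dt t\Big/
\int_{\|t\|\le1}H_n(Z_n,t)\dt t=o_p(1).
\]
The denominator is $O_p(1)$ by \eqref{eq:local}, so the numerator is $o_p(1)$.
The event $\|Z_n\|\le1$ has a fixed positive probability, and \eqref{eq:far} then
forces $\Lambda_n(\gamma)\to0$.

(ii) By \eqref{eq:local} and \eqref{eq:tail},
\[
\int_{\|z\|\le K}\int_{\|t\|\le\eta_nv}H_n\dt t\dt z
\le C\{1+a_n(\eta_nv)^{p-1-q}\}=o\{\Lambda_n(0)\}.
\]
By \eqref{eq:far}, $\int H_n(z,t)\dt t\ge c\Lambda_n(0)$ for almost every
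$\|z\|\le K$. Since $Z_n$ has a bounded density, the expectation of
$\widehat\Pi(\|\theta\|\le\eta_n|S_n)1\{\|Z_n\|\le K\}$ tends to zero. Now let
$K\to\infty$.

(iii) Theorem~\ref{thm:upper} gives $\BvM(0)$, and its proof gives
$\int H_n(Z_n,t)\dt t=O_p(1)$. The trace of the posterior covariance of $t$ is
half the mean squared distance between two independent posterior draws. It is
therefore at least
\[
\frac18\,\widehat\Pi(\|t\|\le1\,|\,S_n)
\int_{\|t\|>2}\|t\|^2\widehat\pi(t|S_n)\dt t.
\]
The posterior probability in this display is bounded away from zero in
probability. The integral diverges in probability, by \eqref{eq:far} with
$\gamma=2$ and arbitrary $K$.

(iv) Let $\bar F=n^{-1}\sum_jF_j$. At $Z_n=z$, the exact and idealized
likelihoods of $t$ are proportional to
\[
\E\{N(z;\bar Ft,I)\}\qquad\text{and}\qquad
N(z;t,I+\sigma^2tt^\intercal/n),\qquad\|t\|\le n^{1/2}.
\]
Both converge pointwise to $N(z;t,I)$. Since $\bar F\ge1/2$, both are bounded by
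$C\exp(\|z\|^2/2-c\|t\|^2)$. Dominated convergence gives the analogue of
\eqref{eq:goal} with $\gamma=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kakeya}]
\textbf{(a) implies (b).} Fix $\eta\in(0,1]$, since $E_n(\eta)$ is otherwise
empty. Choose $K$ so that $N\{0,V(\theta)\}$ gives probability at most $\eta/2$
to $\{\|z\|>K\}$, for every $\theta\in\Theta$.

\emph{Step 1: a necessary condition for failure.} There is a $c>0$ such that, for
all large $n$ and all $\theta_0\in E_n(\eta)$,
\begin{equation}\label{eq:nec}
v^p\int_{\theta\in\Theta:\,\|\theta-\theta_0\|>\eta}
\pr\{\|b(\theta)+X^*/v-b(\theta_0)\|\le K/v\}\dt\theta\ge c,
\end{equation}
where $X^*$ is generated at $\theta$. If not, the left side tends to zero along a
subsequence of points $\theta_{0,n}\in E_n(\eta)$ converging to an interior
point. Centre $H_n$ at $\theta_{0,n}$. By \eqref{eq:dens},
\[
\int_{\|z\|\le K}\int_{\|t\|>\eta v}H_n\dt t\dt z\to0.
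\]
By \eqref{eq:local}, $\int_{\|t\|\le1}H_n(z,t)\dt t$ converges in $L^1$ to a
positive continuous function of $z$. The posterior probability of
$\|\theta-\theta_{0,n}\|>\eta$ therefore tends to zero in Lebesgue measure on
$\|z\|\le K$. By Assumption~\ref{a:unif}, the limit superior of its expectation
is at most $\eta/2$. This contradicts $\theta_{0,n}\in E_n(\eta)$.

\emph{Step 2: projection to $\R^p$.} For distinct $\theta_0,\theta\in\Theta$,
there is a $p\times d$ matrix $M$, of operator norm at most one, such that
$M\nabla b(\theta_0)$ and $M\nabla b(\theta)$ are invertible and
$Mb(\theta_0)\ne Mb(\theta)$. Each requirement excludes only the zero set of a
nonzero polynomial in $M$. By the inverse function theorem, the compact set
$\{(\theta_0,\theta)\in\Theta^2:\|\theta-\theta_0\|\ge\eta\}$ is covered by
finitely many products of balls $O\times O'$, each with its own $M$, such that
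$Mb$ is bi-Lipschitz on $O$ and on $O'$, and
\[
\operatorname{dist}\{Mb(O),Mb(O')\}\ge2c_0>0.
\]

Suppose that $\mathcal N=\mathcal N_n(\eta)\ge1$, and let
$\mathcal F\subset E_n(\eta)$ be $v^{-1}$-separated with $\mathcal N$ elements.
Sum \eqref{eq:nec} over $\theta_0\in\mathcal F$. For each product $O\times O'$,
the set $A=Mb(\mathcal F\cap O)$ is $c/v$-separated, so the balls of radius $K/v$
about its points have bounded overlap. For at least one of the products, it
follows that
\begin{equation}\label{eq:sum}
\mathcal N\le Cv^p\int_{O'\cap\Theta}
\pr\big[\operatorname{dist}\{Mb(\theta)+MX^*/v,A\}\le K/v\big]\dt\theta.
\end{equation}

\emph{Step 3: reduction to rays.} Fix $\varepsilon\in(0,1/2)$, and put
$R=v^\varepsilon$ and $\delta=2R/v$. Let $A^\delta$ be the open
$\delta$-neighbourhood of $A$, and define
\begin{equation}\label{eq:ray}
\mathcal L(x)=\sup_{\|u\|=1}\big|\{s>0:x+su\in A^\delta\}\big|.
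\end{equation}
Let $x=Mb(\theta)$ with $\theta\in O'\cap\Theta$. Outside an event of probability
at most $(C/R)^m$, Lemma~\ref{lem:centre} bounds the conditional law of $X^*$ by a
constant times the law of $Y+\varrho(2\widehat V)^{1/2}\omega$. Here
$\|Y\|\le R$, $\omega$ is uniform on the unit sphere of $\R^d$, and $\varrho$ is
an independent chi variable with $d$ degrees of freedom.

Condition also on $\omega$, and write $M(2\widehat V)^{1/2}\omega/v=\ell u$ with
$\|u\|=1$. By \eqref{eq:order} below, $0\le\ell\le2U/v$. For large $n$, the event
in \eqref{eq:sum} requires $x+\varrho\ell u\in A^\delta$, and hence
$\varrho\ell\ge c_0$. It is thus impossible if $\ell=0$. The density of $\varrho$
at $s$ is at most $Cs^{-1}e^{-s^2/4}$. For $\ell>0$, the density of
$\varrho\ell$ on $[c_0,\infty)$ is therefore at most $C\exp(-cv^2/U^2)$. By
Lemma~\ref{lem:U}, the probability in \eqref{eq:sum} is at most
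\[
C\psi_n(v)\mathcal L(x)+(C/R)^m.
\]
We have $v^p(C/R)^m\to0$, because $m\to\infty$. Change variables from $\theta$ to
$x$ and apply Lemma~\ref{lem:nik} to obtain
\[
\mathcal N\le Cv^p\psi_n(v)\delta^{1-\varepsilon}\mathcal N^{1-1/\beta}+o(1).
\]
Finally, $v^{p-1}\psi_n(v)\le C\{1+\Lambda_n(0)\}$ and
$\delta^{1-\varepsilon}\le2v^{2\varepsilon-1}$. Hence
$\mathcal N\le Cv^{2\beta\varepsilon}\{1+\Lambda_n(0)\}^\beta$. Since
$\varepsilon$ is arbitrary, (b) follows.

\medskip
\textbf{(b) implies (a).} Suppose that $\mathsf K(\beta)$ fails. We construct
models that violate \eqref{eq:count}.

\emph{Step 1: a set covered by many tubes.} There are $\varepsilon_0>0$, a
sequence $\delta=\delta_n\to0$, and direction-separated families
$\mathbb T=\mathbb T_n$ such that
\[
\Big\|\sum_T1_T\Big\|_{L^\beta}\ge\delta^{-(p-1-p/\beta)-3\varepsilon_0}.
\]
Translate each connected component of $\bigcup_TT$ so that it contains the
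origin. This does not decrease the norm, since $(\sum_jg_j)^\beta\ge\sum_j
g_j^\beta$ for $g_j\ge0$. Each component has diameter at most $C\delta^{1-p}$, so
all tubes now lie in the ball of radius $\delta^{-p}$ about the origin. The
function $\sum_T1_T$ has $O\{\log(1/\delta)\}$ dyadic levels. Hence there is a
$\nu\in[1,C\delta^{1-p}]$ for which $\Gamma=\{x:\sum_T1_T(x)\ge\nu\}$ satisfies
$\nu|\Gamma|^{1/\beta}\ge\delta^{-(p-1-p/\beta)-2\varepsilon_0}$. Equivalently,
\begin{equation}\label{eq:Gamma}
\delta^{-p}|\Gamma|\ge(\delta^{1-p-2\varepsilon_0}/\nu)^\beta.
\end{equation}

\emph{Step 2: the models.} Choose $j_0\ge p+2$ with
$j_0(p-1-q)>p-1+\varepsilon_0$, and set
\[
v=\delta^{-j_0},\qquad\tau=(v\delta)^{-1},\qquad
k=m=\big\lceil(\nu\delta^{p-1+\varepsilon_0}v^{p-1-q})^{1/(q-2)}\big\rceil.
\]
Then $m\to\infty$, and every scaled tube $\tau T$ lies within distance $\delta$
of the origin. Let $\Theta$ be the closed unit ball with the uniform prior. For a
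tube $T$ with centre $c_T$ and unit direction $\omega_T$, define
\[
Q_T=\big\{\theta:\ 1/2\le\|\theta\|\le1,\quad
\big\|\theta/\|\theta\|-\omega_T\big\|<\delta/4\big\}.
\]
These sets are disjoint, and $|Q_T|\asymp\delta^{p-1}$. Let
$\chi:[0,1]\to[0,1]$ be continuous, equal to zero on $[0,1/4]$ and equal to one
on $[1/2,1]$. Put $h_n(\theta)=\theta-\tau c_T$ for $\theta\in Q_T$, and
$h_n(\theta)=\chi(\|\theta\|)\theta$ elsewhere. With $\xi$ and $G$ as in
\eqref{eq:factor}, let
\[
S_n^\theta=\theta+v^{-1}\{\xi h_n(\theta)+G\}.
\]

Assumption~\ref{a:b} holds with $b(\theta)=\theta$. Assumption~\ref{a:V} holds
because $h_n(\theta)\to\chi(\|\theta\|)\theta$ uniformly.
Assumption~\ref{a:tail} holds with $\rho_n=k^{1-q/2}$, by \eqref{eq:fn}. Since
$k\to\infty$, we can couple $\xi$ with $\xi_\infty\sim N(0,\sigma^2)$ so that
$\xi-\xi_\infty\to0$ in probability. For $\|h\|\le2$, the total variation distance
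between the laws of $\xi h+G$ and $\xi_\infty h+G$ is at most
$\E\min(1,2|\xi-\xi_\infty|)$. Assumption~\ref{a:unif} follows. Finally,
$a_n=m^{2-q}$, so
\begin{equation}\label{eq:Lam}
\Lambda_n(0)\asymp a_nv^{p-1-q}\asymp\delta^{1-p-\varepsilon_0}/\nu\to\infty.
\end{equation}

\emph{Step 3: failure on $\tau\Gamma$.} Let $\theta_0\in\tau\Gamma$. All
constants below are uniform in $\theta_0$. Since $\|\theta_0\|\le\delta$, we have
$h_n(\theta_0)=0$ and $Z_n\sim N(0,I)$. Fix $K$ with $\pr(\|Z_n\|\le K)\ge1/2$,
and let $\|z\|\le K$.

At least $\nu$ tubes $T$ contain $\theta_0/\tau$. Take one of them, let
$\theta\in Q_T$, and write $h=h_n(\theta)$. Then $1/4\le\|h\|\le2$ and
$h/\|h\|=\omega_T+O(\delta)$. For some $|\alpha|\le1/2$,
\[
\theta_0-\tau c_T=\tau\alpha\omega_T+O(\tau\delta)
=\tau\alpha h/\|h\|+O(\tau\delta).
\]
Since $v\tau\delta=1$ and $\theta=h+\tau c_T$,
\[
z-v(\theta-\theta_0)=yh+O(1),\qquad y=-v(1-\tau\alpha/\|h\|),\qquad|y|\asymp v.
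\]
Lemma~\ref{lem:jump} gives $H_n(z,t)\ge ca_nv^{-q-1}$ for almost all such
$(z,t)$. Integrating over the corresponding sets $Q_T$ and using \eqref{eq:Lam},
we obtain, for almost every $\|z\|\le K$,
\[
\int H_n(z,t)\dt t\ge cv^p\nu\delta^{p-1}a_nv^{-q-1}
\ge c\delta^{-\varepsilon_0}.
\]
On the other hand, $h_n(\theta)=0$ if $\|\theta-\theta_0\|\le1/8$. There
$f_\theta=f_0$, so
\[
\int_{\|t\|\le v/8}H_n(z,t)\dt t\le C\int f_0(z-t)\dt t\le C.
\]
Thus $\widehat\Pi(\|\theta-\theta_0\|\le1/8\,|\,S_n)\le C\delta^{\varepsilon_0}$
with probability at least $1/2$, and $\tau\Gamma\subset E_n(1/8)$ for large $n$.
The balls of radius $1/v$ about a maximal separated subset of $E_n(1/8)$ cover
$\tau\Gamma$. By \eqref{eq:Gamma} and \eqref{eq:Lam},
\[
\mathcal N_n(1/8)\ge c(v\tau)^p|\Gamma|=c\delta^{-p}|\Gamma|
\ge cv^{\beta\varepsilon_0/j_0}\{1+\Lambda_n(0)\}^\beta.
\]
This contradicts \eqref{eq:count} for $\varepsilon<\beta\varepsilon_0/j_0$.
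\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shrink}]
We verify \eqref{eq:goal} with $\gamma=2$. Equation \eqref{eq:local} is
unchanged, so only $\|t\|>r_1$ needs attention. Put $r_n=m^{(q-2)/(4p)}$. By
\eqref{eq:tail},
\[
\int_{r_1<\|t\|\le r_n}\|t\|^2\int_{\|z\|\le K}H_n\dt z\dt t
\le C(r_1^{-1}+m^{1-q/2}r_n^p)=Cr_1^{-1}+o(1).
\]
For $\|t\|>r_n$, apply Lemma~\ref{lem:ball}(b) with $\kappa=(q-2)/3$. Write
$\mu=\mu_n(t)$ and recall that $\|\mu\|\asymp\|t\|$. For any set
$J\subset\{1,\dots,d\}$ with $p$ elements,
\begin{align}
\|t\|^2\int_{\|z\|\le K}H_n(z,t)\dt z
&\le C\lambda_n^{-d/2}\|\mu\|^{-2\kappa}\prod_{j=1}^d(1+|\mu_j|)^{-1}\notag\\
&\le C\lambda_n^{-d/2}r_n^{-\kappa}\prod_{j\in J}(1+|\mu_j|)^{-1-\kappa/p}.
\label{eq:prod}
\end{align}
By Assumption~\ref{a:b}, $\Theta$ is covered by finitely many balls on each of
which, for some $J$, the map $\theta\mapsto\{b_j(\theta)\}_{j\in J}$ is injective
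with Jacobian determinant bounded away from zero. The map
$t\mapsto(\mu_j)_{j\in J}$ has the same Jacobian. The last product in
\eqref{eq:prod} is integrable over $\R^p$. Changing variables on each ball, the
contribution of $\|t\|>r_n$ is therefore at most
$C\lambda_n^{-d/2}r_n^{-\kappa}$. This tends to zero by the condition on
$\lambda_n$. Let $n\to\infty$ and then $r_1\to\infty$.
\end{proof}

\subsection{Lemmas}

Lemmas~\ref{lem:centre}--\ref{lem:ball} hold under Assumption~\ref{a:tail},
uniformly in $\theta$ and $\lambda_n$. Let
$\widehat V^0=v^2\widehat\Sigma_n(\theta)$ and $D=\diag\widehat V^0$. The
eigenvalues of a correlation matrix of order at most $d$ do not exceed $d$, so
$\widehat V^0\preceq dD$ in the positive semi-definite order. It follows from
\eqref{eq:shrink} that
\begin{equation}\label{eq:order}
\widehat V^0\preceq d\widehat V,\qquad
\lambda_nD\preceq\widehat V\preceq dD,\qquad
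\tr\widehat V=\tr D\le2U^2.
\end{equation}
The first lemma shows that any displacement of the sample mean by outliers can be
absorbed into the sample covariance.

\begin{lemma}\label{lem:centre}
For $R\ge1$, let $\mathcal G_R$ be the event that $\|X_i\|\le R$ for at least
$m/2$ indices $i$. Then $\pr(\mathcal G_R^c)\le(C/R)^m$. On $\mathcal G_R$, there
is a function $Y$ of the simulations, with $\|Y\|\le R$, such that
\[
N(\bar X,\widehat V)\le2^{d/2}e^d\,N(Y,2\widehat V)\qquad\text{as measures.}
\]
\end{lemma}

\begin{proof}
A union bound over subsets of indices and Markov's inequality give
\[
\pr(\mathcal G_R^c)\le2^m\pr(\|X\|>R)^{m/2}\le(4\E\|X\|^2/R^2)^{m/2}.
\]
On $\mathcal G_R$, let $Y$ be the average of those $X_i$ with $\|X_i\|\le R$. For
any $u\in\R^d$, Jensen's inequality and \eqref{eq:order} give
\[
\{u^\intercal(Y-\bar X)\}^2\le\frac2m\sum_{i=1}^m\{u^\intercal(X_i-\bar X)\}^2
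\le2d\,u^\intercal\widehat Vu.
\]
Hence $\bar X=Y+\widehat V^{1/2}g$ for some $g$ with $\|g\|^2\le2d$. Since
$\|x-g\|^2\ge\|x\|^2/2-\|g\|^2$, we have $N(x;g,I)\le2^{d/2}e^dN(x;0,2I)$. Push
both measures forward under $x\mapsto Y+\widehat V^{1/2}x$.
\end{proof}

\begin{lemma}\label{lem:U}
For each $c>0$ there is a $C$ such that $\E\exp(-cr^2/U^2)\le C\psi_n(r)$ for all
$r\ge1$.
\end{lemma}

\begin{proof}
Let $s,y>0$, put $Y_i=\min(\|X_i\|^2,y)$, and let $C_1>0$ be a uniform bound on
$\E\|X\|^2$. By convexity, $\E e^{aY_i}\le\exp\{C_1(e^{ay}-1)/y\}$ for $a>0$.
Markov's inequality with $e^{ay}=1+s/(mC_1)$ gives
\[
\pr\Big(\sum_i\|X_i\|^2>s\Big)\le m\,\pr(\|X\|^2>y)+(emC_1/s)^{s/y}.
\]
Take $s=mx^2$ and $y=2s/L$. Assumption~\ref{a:tail} and $L>2$ give
$\pr(U>x)\le C\psi_n(x)$ for $x\ge1$. The same bound is trivial for $0<x<1$.
Since $\exp(-c/x^2)\le C\min(1,x^{L+1})$ and $L>q$,
\[
\E\exp(-cr^2/U^2)\le C\int_0^1x^L\,\pr(U>rx)\dt x\le C\psi_n(r).\qedhere
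\]
\end{proof}

\begin{lemma}\label{lem:ball}
Fix $K\ge1$ and $\kappa>0$. There are $r_0$ and $C$ such that the following hold
for all large $n$ and all $x\in\R^d$ with $r=\|x\|\ge r_0$.
\begin{enumerate}
\item[(a)] $\pr(\|X^*-x\|\le K)\le Cr^{-1}\psi_n(r)$.
\item[(b)] If $\lambda_n>0$, then
$\pr(\|X^*-x\|\le K)\le C\lambda_n^{-d/2}r^{\kappa-q}\prod_{j=1}^d(1+|x_j|)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the elementary bound
\begin{equation}\label{eq:gauss}
N(y;0,s^2)\le C|y|^{-1}\exp\{-y^2/(4s^2)\}\qquad(y\ne0,\ s>0).
\end{equation}

(a) Apply Lemma~\ref{lem:centre} with $R=r/4\ge K$. For $r_0$ and $m$ large,
$\pr(\mathcal G_R^c)\le r^{-L-1}$. Let $u=x/r$ and
$s^2=2u^\intercal\widehat Vu\le4U^2$. If $X'\sim N(Y,2\widehat V)$ lies within
distance $K$ of $x$, then the $N(0,s^2)$ variable $u^\intercal(X'-Y)$ lies in a
given interval of length $2K$ contained in $[r/2,\infty)$. By \eqref{eq:gauss},
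this has probability at most $Cr^{-1}\exp(-cr^2/U^2)$; the probability is zero if
$s=0$. Take expectations and apply Lemma~\ref{lem:U}.

(b) Apply Lemma~\ref{lem:centre} with $R=r^\varepsilon$, where
$\varepsilon=\min(1/2,\kappa/d)$. For $r_0$ and $m$ large, we have $R\ge K$,
$4R<rd^{-1/2}$ and $\pr(\mathcal G_R^c)\le r^{-q-d}$. The last quantity is at
most a constant times the claimed bound. Comparing determinants and quadratic
forms by means of \eqref{eq:order} gives
\[
N(Y,2\widehat V)\le(d/\lambda_n)^{d/2}N(Y,2dD)\qquad\text{as measures.}
\]
Coordinates with $D_{jj}=0$ are constant under both measures, and the comparison
is made on the remaining ones. The measure $N(Y,2dD)$ is a product measure, and it
gives the ball of radius $K$ about $x$ probability at most
\[
\prod_{j=1}^dN(0,2dD_{jj})\big([x_j-2R,x_j+2R]\big).
\]
Each factor is at most $CR/(1+|x_j|)$. This is trivial if $|x_j|\le4R$, and
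follows from \eqref{eq:gauss} otherwise. For a coordinate with
$|x_j|\ge rd^{-1/2}$, \eqref{eq:gauss} supplies the additional factor
$\exp(-cr^2/U^2)$. The result follows from Lemma~\ref{lem:U}, since
$R^d\le r^\kappa$ and $\psi_n(r)\le2r^{-q}$.
\end{proof}

The next lemma shows that the polynomial term in Lemma~\ref{lem:ball}(a) is
attained along the direction of the outliers.

\begin{lemma}\label{lem:jump}
Let $\lambda_n=0$ and $X=\xi h+G$, where $\xi$ is as in \eqref{eq:factor},
$h\in\R^p$ satisfies $\|h\|\le2$, and $G\sim N(0,\Omega)$ is independent of $\xi$,
with $I\preceq\Omega\preceq(1+\sigma^2)I$. For each $K$, there are $c>0$ and
$y_0\ge1$, depending only on $(K,p,q)$, with the following property. For large
$m$, the function $\E\{N(\cdot\,;\bar X,\widehat V)\}$ agrees almost everywhere
with a function $f$ such that
\[
f(x)\ge c(mk)^{1-q/2}|y|^{-q-1}
\qquad\text{whenever $y\in\R$, $|y|\ge y_0$ and $\|x-yh\|\le K$.}
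\]
\end{lemma}

\begin{proof}
For $m>p$ the sample covariance is almost surely nonsingular, so
$\E\{N(\cdot\,;\bar X,\widehat V)\}$ is a density of $X^*$. Write
$X_i=\xi_ih+G_i$, and let $\zeta_1,\dots,\zeta_m$ be further independent standard
normal variables. As in the Gaussian multiplier bootstrap, we can realize
\[
X^*=\sum_{i=1}^mw_iX_i,\qquad
w_i=\frac1m+\frac{\zeta_i-\bar\zeta}{(m-1)^{1/2}}.
\]
Conditioning on the $\xi_i$ and $\zeta_i$ gives another density of $X^*$, namely
\begin{equation}\label{eq:mix}
f(x)=\E\{N(x;\Xi h,\|w\|^2\Omega)\},\qquad\Xi=\sum_iw_i\xi_i.
\end{equation}
Let $\bar\xi$ and $s$ be the sample mean and sample standard deviation of the
$\xi_i$. Decompose $(\zeta_i-\bar\zeta)_i$ along $(\xi_i-\bar\xi)_i$ and its
orthogonal complement. This gives
\begin{equation}\label{eq:Xi}
\Xi=\bar\xi+s\zeta^*,\qquad\|w\|^2=\frac1m+\frac{(\zeta^*)^2+\chi^2}{m-1},
\end{equation}
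where $\zeta^*\sim N(0,1)$, $\chi^2$ is chi-squared with $m-2$ degrees of
freedom, and $\zeta^*$, $\chi^2$ and $(\xi_i)_i$ are independent.

We claim that the event $\mathcal E=\{|\bar\xi|\le2|y|,\ |y|\le s\le6|y|\}$
satisfies
\begin{equation}\label{eq:E}
\pr(\mathcal E)\ge c(mk)^{1-q/2}|y|^{-q}.
\end{equation}
Write $\xi_i=k^{-1/2}\sum_j(F_{ij}-1)$ and $\ell=|y|(mk)^{1/2}$. For a pair
$(i,j)$, let $\xi'$ be the vector $(\xi_1,\dots,\xi_m)$ with the summand indexed
by $(i,j)$ deleted. Let $\mathcal E_{ij}$ be the event that
\[
F_{ij}-1\in[3\ell,4\ell],\qquad
F_{i'j'}-1<3\ell\ \text{ for all }(i',j')\ne(i,j),\qquad\|\xi'\|^2\le my^2.
\]
These $mk$ events are disjoint. The first condition has probability at least
$c\ell^{-q}$ and is independent of the other two. By Markov's inequality, those
two hold with probability at least $1-2\sigma^2/y^2\ge1/2$, if $y_0$ is large.

On $\mathcal E_{ij}$, the deleted summand forms a vector with one nonzero entry,
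lying between $3|y|m^{1/2}$ and $4|y|m^{1/2}$. That vector has sample standard
deviation in $[3|y|,4|y|]$, and sample mean at most $|y|$ when $m\ge16$. The
vector $\xi'$ has sample standard deviation at most $2|y|$, and sample mean at
most $|y|$ in absolute value. The sample standard deviation is a seminorm, so
$\mathcal E_{ij}\subset\mathcal E$. Summing over $(i,j)$ proves \eqref{eq:E}.

On $\mathcal E$, the condition $|\Xi-y|\le1$ means that $\zeta^*$ lies in an
interval of length $2/s\ge1/(3|y|)$ contained in $[-4,4]$. It has conditional
probability at least $c/|y|$. Independently, $\chi^2/(m-1)\in[1/2,3/2]$ with
probability at least $1/2$ for large $m$. By \eqref{eq:Xi} and \eqref{eq:E},
\[
\pr\big(|\Xi-y|\le1,\ 1/2\le\|w\|^2\le2\big)\ge c(mk)^{1-q/2}|y|^{-q-1}.
\]
On this event $\|x-\Xi h\|\le K+2$, so the normal density in \eqref{eq:mix} is
bounded below by a positive constant.
\end{proof}

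The final lemma uses the projective transformation by which \citet{tao} relates
the Kakeya and Nikodym maximal functions. We prove the form needed above.

\begin{lemma}\label{lem:nik}
Suppose that $\mathsf K(\beta)$ holds in $\R^p$, and fix $c_0,C_0,\varepsilon>0$.
Let $A$ be a set of at most $\mathcal N$ points and $Q$ a Borel set, both in the
ball of radius $C_0$ about the origin, with $\operatorname{dist}(A,Q)\ge2c_0$.
For $0<\delta<\min(c_0,1)$, the function in \eqref{eq:ray} satisfies
\[
\int_Q\mathcal L(x)\dt x\le C\delta^{1-\varepsilon}\mathcal N^{1-1/\beta},
\]
where $C$ does not depend on $A$, $Q$, $\mathcal N$ or $\delta$.
\end{lemma}

\begin{proof}
Every unit vector $u$ satisfies $\pm u_j\ge p^{-1/2}$ for some $j$ and some sign.
By symmetry, it suffices to treat the function $\mathcal L_+$ obtained by
restricting \eqref{eq:ray} to $u_p\ge p^{-1/2}$. Since $A^\delta$ is open, both
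functions are lower semicontinuous, and hence measurable.

Write $x=(x',x_p)$, and fix $x_p\in[-C_0,C_0]$. An admissible ray from $x\in Q$
meets $A^\delta$ only within
\[
\mathcal R=\{y:\ \|y\|\le C_0+1,\quad y_p-x_p\ge c_0p^{-1/2}\}.
\]
The map $\Phi(y)=(y',1)/(y_p-x_p)$ is bi-Lipschitz on $\mathcal R$, with
constants that do not depend on $x_p$. It sends the ray
$\{(x'+sw,x_p+s):s>0\}$ into the line $\{(w,0)+s'(x',1):s'\in\R\}$, whose
direction is $(x',1)$. The set $A'=\Phi(A^\delta\cap\mathcal R)$ lies in a fixed
ball and is a union of at most $\mathcal N$ sets of diameter at most $C\delta$.
Its $\delta$-neighbourhood $A''$ therefore satisfies
$|A''|\le C\mathcal N\delta^p$.

For each $x\in Q$ in the slice, some line with direction $(x',1)$ meets $A'$ in
length at least $c\mathcal L_+(x)$. Since $A'$ is bounded, the same is true of a
unit segment of that line, with a smaller $c$. The $\delta$-tube $T_x$ about the
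segment satisfies
\[
|T_x\cap A''|\ge c\delta^{p-1}\mathcal L_+(x).
\]
Partition the slice into cubes of side $\delta$. In each cube that meets $Q$,
choose $x\in Q$ at which $\mathcal L_+$ is at least half of its supremum over that
part of $Q$. On $\|x'\|\le C_0$, the direction of $(x',1)$ is a bi-Lipschitz
function of $x'$. The chosen tubes thus split into a bounded number of
direction-separated families. H\"older's inequality and \eqref{eq:K} give
\begin{align*}
\int_{\{x':(x',x_p)\in Q\}}\mathcal L_+(x',x_p)\dt x'
&\le C\int_{A''}\sum_x1_{T_x}\\
&\le C\delta^{-(p-1-p/\beta)-\varepsilon}(\mathcal N\delta^p)^{1-1/\beta}
=C\delta^{1-\varepsilon}\mathcal N^{1-1/\beta}.
\end{align*}
Integrating over $x_p$ completes the proof.
\end{proof}

\end{document}
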